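# A SHORT PROOF OF THE CHEN–GUO LIMIT FOR THE STOCHASTIC GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

Let the input $u_n$, output $y_n$ and noise $w_n$ of a multivariable system of known orders $p,q,s$ be related by

$$y_n+A_1y_{n-1}+\cdots+A_py_{n-p}=B_1u_{n-1}+\cdots+B_qu_{n-q}+w_n+C_1w_{n-1}+\cdots+C_sw_{n-s}. \tag{1}$$

Starting from any $\theta_0$ and $\varphi_0$, the stochastic gradient algorithm estimates the matrix $\theta^\tau=[-A_1\cdots-A_p\ B_1\cdots B_q\ C_1\cdots C_s]$ by

$$\theta_{n+1}=\theta_n+\frac{\varphi_n}{r_n}\,(y_{n+1}^\tau-\varphi_n^\tau\theta_n),\qquad r_n=1+\sum_{i=1}^n\|\varphi_i\|^2. \tag{2}$$

Here $\tau$ denotes transposition. The regressor $\varphi_n\in\mathbb R^d$ stacks the latest $p$ outputs, the latest $q$ inputs and the latest $s$ residuals $y_i-\theta_{i-1}^\tau\varphi_{i-1}$. Put

$$\Phi(0,0)=I,\qquad \Phi(n+1,0)=\Big(I-\frac{\varphi_n\varphi_n^\tau}{r_n}\Big)\Phi(n,0), \tag{3}$$

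$$S_n=\sum_{i=1}^n\varphi_i\varphi_i^\tau,\qquad \kappa_n=\lambda_{\max}(S_n)/\lambda_{\min}(S_n), \tag{4}$$

with $\kappa_n=\infty$ when $S_n$ is singular. The quantities $r_n$, $\Phi(n,0)$ and $\kappa_n$ make sense for every vector sequence $\{\varphi_n\}$, whether or not it comes from (1).

Persistent excitation requires the condition number $\kappa_n$ to stay bounded. The next two theorems describe what is known without it. They are background only, and no proof below uses them.

**Theorem 1** (Chen and Guo [1–3]). *Let $\{w_n,\mathscr F_n\}$ be a martingale difference sequence with $E(\|w_n\|^2\mid\mathscr F_{n-1})\le c\,r_{n-1}^\varepsilon$ for some $c>0$ and $\varepsilon\in[0,1)$, and let the input be adapted. If $\frac12I+C_1z+\cdots+C_sz^s$ is strictly positive real, then $\Phi(n,0)\to0$ implies that $\theta_n\to\theta$ a.s. from every initial value. For $s=0$ the converse holds as well.*

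**Theorem 2** (Yao and Zhang [6]). *Let $0\le\alpha<1$. A vector sequence satisfying*

$$r_n\to\infty,\qquad \sup_{n\ge1}r_n/r_{n-1}<\infty \tag{5}$$

*and $\kappa_n=O((\log r_n)^\alpha)$ has $\Phi(n,0)\to0$.*

The earlier exponents were $1/4$, due to Chen and Guo (see [1]), and $1/3$, due to Guo [5] as reported in [6]. The main theorem of [1] says that every exponent greater than $1$ fails. Its proof there is by contradiction, and adjoins a fading random signal to a stable autoregression. It uses a martingale estimate of Lai and Wei [7], the Burkholder inequality, the Borel–Cantelli lemma and two estimates from [2]. I know of no other published proof. The recent paper [6] quotes the result from [1], and I have not been able to compare the treatments in the monographs [4, 5].

The purpose of this note is to prove that theorem directly. The fading rate $(\log k)^{-1-\delta}$ is taken from [1], as is the use of the convergent series $\sum k^{-1}(\log k)^{-1-\delta}$. The change is that the weak and strong signals act at different times, along different coordinate axes. Then (3) and (4) involve only diagonal matrices and can be read off. (Switching between axes is itself a familiar device in examples about excitation; see, for instance, [8].) The statement includes (5), so that the example meets the remaining hypotheses of Theorem 2.

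**Theorem 3.** *For every $\delta>0$ and every dimension $d\ge2$ there are a constant $M$ and a bounded deterministic sequence $\{\varphi_n\}$ in $\mathbb R^d$, satisfying (5), such that*

$$\kappa_n\le M(\log r_n)^{1+\delta},\qquad\forall n\ge d, \tag{6}$$

*and $\Phi(n,0)\not\to0$.*

*Proof.* Let $e_1,\dots,e_d$ be the standard basis and let $a_k=(\log_2(k+1))^{-1-\delta}$, so that $1=a_1>a_2>\cdots>0$. Take $\varphi_0=0$, and let $\varphi_1,\varphi_2,\dots$ run through the blocks

$$e_1,\ \dots,\ e_{d-1},\ \sqrt{a_k}\,e_d\qquad(k=1,2,\dots). \tag{7}$$

Let $n\ge d$ and $k=\lfloor n/d\rfloor$. We have $r_n\ge k+1$ and $\|\varphi_n\|\le1$, which gives (5). The matrix $S_n$ is diagonal. Each of its first $d-1$ diagonal entries is $k$ or $k+1$, and the last is $a_1+\cdots+a_k\in[ka_k,k]$. Hence

$$\kappa_n\le\frac{k+1}{ka_k}\le\frac2{a_k}\le2(\log_2r_n)^{1+\delta},$$

which is (6). A factor in (3) fixes $e_d$ unless it comes from the last vector of a block. Therefore

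$$\|\Phi(n+1,0)e_d\|=\prod_{j=1}^k\Big(1-\frac{a_j}{r_{jd}}\Big)\ge\prod_{j=1}^\infty\Big(1-\frac{a_j}{j+1}\Big)>0. \tag{8}$$

The infinite product is positive because its factors are positive and $\sum_j a_j/(j+1)<\infty$ by the integral test. ∎

**Remark 1.** The sequence (7) is the regressor of an actual system. In (1) take a scalar output, $p=s=0$, $q=1$ and $u_n=\varphi_n$, with any noise. Two runs of (2) on the same data satisfy $\theta_n-\theta_n'=\Phi(n,0)(\theta_0-\theta_0')$. Since $\Phi(n,0)$ is diagonal, (8) shows that on each noise path at most one value of the last coordinate of $\theta_0$ can lead to $\theta_n\to\theta$.

**Remark 2.** Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing, and set

$$J(f)=\int_1^\infty\frac{dt}{t\,f(t)}.$$

If $J(f)<\infty$, the same proof with $a_k=1/f(k+1)$ gives (5), $\kappa_n\le2f(r_n)$ for $n\ge d$, and $\Phi(n,0)\not\to0$. The choice $f(t)=(1+\log t)\,(1+\log(1+\log t))^2$ gives one sequence that serves in Theorem 3 for all $\delta>0$, with $M$ depending on $\delta$.

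The rest of the note is a complement and is not needed for Theorem 3. It shows that, under (5), no more elaborate example can improve on Remark 2. In particular it proves the conjecture in [1, Remark 2(ii)] that the exponent $\alpha=1$ is admissible, which is the case left open in [6].

**Theorem 4.** *Let a sequence $\{\varphi_n\}$ in $\mathbb R^d$ satisfy (5), and let $\kappa_n\le f(r_n)$ for all large $n$, where $f:[1,\infty)\to[1,\infty)$ is nondecreasing and $J(f)=\infty$. Then $\Phi(n,0)\to0$. In particular, (5) and $\kappa_n=O(\log r_n)$ imply $\Phi(n,0)\to0$.*

The argument starts from the standard energy inequality (9) and, as in [6], compares it with a quadratic form in the regressors. In [6] the comparison is made over blocks of time. Here it is made one step at a time, with the whole matrix $S_n$.

*Proof.* Fix $x\in\mathbb R^d$. For $n\ge1$ put

$$x_n=\Phi(n,0)x,\qquad\eta_n=\varphi_n^\tau x_n,\qquad\gamma_n=\frac{\|\varphi_n\|^2}{r_n}=1-\frac{r_{n-1}}{r_n},\qquad V_n=\frac{x_n^\tau S_{n-1}x_n}{r_{n-1}},$$

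where $S_0=0$ and $r_0=1$. Since $x_{n+1}=x_n-\eta_n\varphi_n/r_n$ and $0\le\gamma_n<1$,

$$\|x_{n+1}\|^2=\|x_n\|^2-(2-\gamma_n)\frac{\eta_n^2}{r_n}\le\|x_n\|^2-\frac{\eta_n^2}{r_n}. \tag{9}$$

So $\|x_n\|$ decreases to a limit $\ell$, and $\sum_{n\ge1}\eta_n^2/r_n\le\|x_1\|^2$. We must show that $\ell=0$.

From $S_n=S_{n-1}+\varphi_n\varphi_n^\tau$ and $S_n\le r_nI$ we get

$$\|S_n^{1/2}x_n\|^2=r_{n-1}V_n+\eta_n^2,\qquad\|S_n^{1/2}(x_{n+1}-x_n)\|^2\le\gamma_n\eta_n^2.$$

The triangle and Cauchy–Schwarz inequalities then give

$$r_nV_{n+1}\le\Big(\sqrt{r_{n-1}V_n+\eta_n^2}+\sqrt{\gamma_n/2}\,\sqrt{2\eta_n^2}\Big)^2\le\Big(1+\frac{\gamma_n}2\Big)\big(r_{n-1}V_n+3\eta_n^2\big).$$

Dividing by $r_n$ and using $(1+\gamma_n/2)(1-\gamma_n)\le1-\gamma_n/2$, we obtain

$$V_{n+1}\le V_n-\frac{\gamma_n}2V_n+\frac92\,\frac{\eta_n^2}{r_n}.$$

As $V_1=0$ and $V_n\ge0$, summation yields

$$\sum_{n\ge1}\gamma_nV_n\le9\|x_1\|^2. \tag{10}$$

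On the other hand, $\operatorname{tr}S_{n-1}=r_{n-1}-1\ge r_{n-1}/2$ for large $n$, and so $\lambda_{\min}(S_{n-1})\ge r_{n-1}/(2d\,f(r_{n-1}))$ for large $n$. With $K=\sup_n r_n/r_{n-1}$, it follows for such $n$ that

$$\gamma_nV_n\ge\frac{\ell^2}{2dK}\cdot\frac{r_n-r_{n-1}}{r_{n-1}f(r_{n-1})}\ge\frac{\ell^2}{2dK}\int_{r_{n-1}}^{r_n}\frac{dt}{t\,f(t)}.$$

Since $r_n\to\infty$ and $J(f)=\infty$, this is compatible with (10) only if $\ell=0$. As $x$ was arbitrary, $\Phi(n,0)\to0$. For the last assertion take $f(t)=1+M\log t$ with $M$ large. ∎
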